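\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{{\mathbf{E}}}
\newcommand{\PP}{{\mathbf{P}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Community Detection from\\ Labels of Unknown Meaning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sparse labelled stochastic block model with two communities when the observer is not told what the labels mean, that is, how strongly each label suggests that its endpoints share a community. With known meanings, the detection threshold is $\tau=1$, where $\tau$ is the parameter of Heimlicher, Lelarge and Massouli\'e. We prove that on $n$ nodes this threshold survives if and only if there are $o(n)$ labels. For $\kappa n$ labels of known frequencies, we determine the exact minimax threshold $\tau^*(\kappa)$ over models of bounded mean degree, and the minimax accuracy above it. The transition is discontinuous for every $\kappa>0$. As $\kappa\to0$ the threshold exceeds $1$ by $(1+o(1))(2\kappa\log(1/\kappa))^{1/3}$, whether or not the frequencies are known. The proof shows that no sparse model is harder than a Gaussian limit.
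\end{abstract}

\section{Introduction}

The interactions from which communities are inferred often come with labels. A message has a subject word, a transaction concerns a product, a reported link has an annotator. Some labels point to membership of the same community, some point the other way, and many say nothing.

The labelled stochastic block model of Heimlicher, Lelarge and Massouli\'e~\cite{HLM} describes such data. There are $n$ nodes in two blocks of equal size. Edges appear with probability $a/n$ inside blocks and $b/n$ across them, and their labels have distributions $\mu$ and $\nu$ respectively. It was conjectured in~\cite{HLM}, and has since been proved, that the threshold for finding a partition correlated with the true one is given by the Condition
\begin{equation}\label{cond}
\frac12\sum_\ell\frac{(a\mu(\ell)-b\nu(\ell))^2}{a\mu(\ell)+b\nu(\ell)}>1 .
\end{equation}

The number of labels does not appear in (\ref{cond}), and subdividing a label can only increase the left-hand side. However, the procedures behind (\ref{cond}), belief propagation and its linearization, are told what each label means. In the examples above the vocabulary grows with the data, and each label may occur on only a few edges. Its meaning then has to be learnt from the communities, which are themselves unknown.

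We therefore ask how many labels there can be before ignorance of their meaning has a cost, and what replaces Condition (\ref{cond}) from then on.

Section~\ref{sec:model} states the answer: the threshold is unchanged with $o(n)$ labels, and with $\kappa n$ labels both the threshold and the best guaranteed accuracy are given by a maximization over one real variable. Section~\ref{sec:tree} records a symmetry property of belief propagation on labelled trees. Section~\ref{sec:label} shows that a single label is at least as informative as a Gaussian counterpart. Section~\ref{sec:bayes} extends this comparison to the whole graph when meanings are random, and Section~\ref{sec:minimax} treats arbitrary meanings. We locate the threshold in Section~\ref{sec:location} and conclude in Section~\ref{sec:conclusion}.

\section{Related Work}

Lelarge, Massouli\'e and Xu~\cite{LMX} proved the negative half of the conjecture of~\cite{HLM}. Stephan and Massouli\'e~\cite{SM} proved the positive half, and noted that their optimal edge weights require the label distributions to be known. Procedures that do not need this knowledge appear in~\cite{XML,YunP,XJL}; they address regimes of large or diverging degree.

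The closest work is that of Lei, Zhang and Zhu~\cite{LZZ} on multi-layer block models in which each layer is assortative or disassortative, one does not know which. A layer plays the role of a label. Assuming that each layer has a diverging number of edges, they show that recovery is possible when the total degree diverges and impossible when it vanishes. They also exhibit a computational barrier for low-degree polynomials. The transition studied here takes place at bounded degree, with a bounded number of edges per label.

Our formula has the form of the replica formula for a Gaussian spiked tensor of order three, see Barbier, Macris and Miolane~\cite{BMM}. For $\kappa=0$ it reduces to the formula of Deshpande, Abbe and Montanari~\cite{DAM} for block models of large degree. These results assume a known prior, and Gaussian noise or diverging degree. We show that the formula is a guarantee at every bounded degree and for all meanings. That a Gaussian prior is least favourable, because linear estimates only involve second moments, is the idea behind Pinsker's theorem~\cite{Pin}. On trees with known parameters, bounds by comparison of channels are given in~\cite{GRP}.

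We borrow several tools. Overlap concentration and adaptive interpolation follow Barbier and Macris~\cite{BM}, and the cavity computation follows~\cite{Mon,CKPZ}. Interpolation for sparse block models is obstructed by a lack of convexity~\cite{DM}, which comes from odd moments of the beliefs. We remove these moments with the uniqueness argument of Yu and Polyanskiy~\cite{YP}. Choosing among candidate partitions with held-out edges is used in~\cite{HS}.

\section{Model description and main result}\label{sec:model}

Let $n$ be even, and let the types $\sigma\in\{\pm1\}^n$ be uniform among vectors with sum zero. There are $K$ labels. All of $K,a,b,\mu,\nu$ may depend on $n$. The \emph{frequency} and the \emph{meaning} of label $\ell$ are
$$
\lambda_\ell=\frac{a\mu(\ell)+b\nu(\ell)}2,\qquad
\theta_\ell=\frac{a\mu(\ell)-b\nu(\ell)}{a\mu(\ell)+b\nu(\ell)},
$$
with $\theta_\ell=0$ if $\lambda_\ell=0$. Independently over pairs, $\{u,v\}$ thus carries an edge labelled $\ell$ with probability $\lambda_\ell(1+\theta_\ell\sigma_u\sigma_v)/n$. The mean degree is $\sum_\ell\lambda_\ell$, and the left-hand side of (\ref{cond}) is $\sum_\ell\lambda_\ell\theta_\ell^2$. Let $\mathcal M_n(\tau,K,\Lambda)$ be the set of models with $K$ labels such that
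$$
\sum_\ell\lambda_\ell\theta_\ell^2\ge\tau,\qquad \sum_\ell\lambda_\ell\le\Lambda .
$$

An \emph{estimator} is a possibly randomized map from the labelled graph and the frequencies to a vector $y\in\RR^n$. It may be designed for the class $\mathcal M_n(\tau,K,\Lambda)$, but it is not given the meanings. It is \emph{blind} if it does not use the frequencies either. Its accuracy, and the minimax accuracy of the class, are
$$
\acc(y)=\frac{(y\cdot\sigma)^2}{n\|y\|^2},\qquad
\mathsf A_n(\tau,K,\Lambda)=\sup_{\text{estimators}}\ \inf_{\mathcal M_n(\tau,K,\Lambda)}\EE\acc(y),
$$
with $\acc(0)=0$. For a vector of signs, the accuracy is the square of the overlap used in~\cite{HLM}.

Let $Z$ be a standard Gaussian variable. For $r\ge0$ and $q\in[0,1]$ put
$$
\psi(r)=\EE\log\cosh(r+\sqrt rZ)-\frac r2,\qquad J(q)=\sup_{r\ge0}\Big(\frac{rq}2-\psi(r)\Big).
$$
With $X=\tanh(r+\sqrt rZ)$ one has the standard identities $2\psi'=\EE X^2$ and $2\psi''=\EE(1-X^2)^2$. So $\psi$ is convex, $\psi(r)<r^2/4$ for $r>0$, and $\psi(r)=r^2/4-r^3/6+O(r^4)$. The function $J$ is continuous, $\psi(r)=\max_q(rq/2-J(q))$, and
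\begin{equation}\label{J}
J(q)>\frac{q^2}4\ \text{ for }q>0,\qquad J(q)=\frac{q^2}4+\frac{q^3}6+O(q^4).
\end{equation}
For $\tau>0$ and $\kappa\ge0$ define
\begin{equation}\label{Phi}
H(q)=\frac{\tau q^2}4-\frac\kappa2\log\Big(1+\frac{\tau q^2}{2\kappa}\Big),\qquad \Phi(q)=H(q)-J(q),
\end{equation}
the logarithmic term being $0$ when $\kappa=0$. Let $q^-(\tau,\kappa)$ and $q^+(\tau,\kappa)$ be the smallest and largest maximizers of $\Phi$ on $[0,1]$, and let
$$
\tau^*(\kappa)=\sup\{\tau:\ \Phi\le0\text{ on }[0,1]\}.
$$
Since $\partial_\tau H$ is strictly increasing in $q$, we have $q^+(\tau,\kappa)\le q^-(\tau',\kappa)$ for $\tau<\tau'$. Hence $q^-=q^+$ for all but countably many $\tau$. Both vanish for $\tau<\tau^*(\kappa)$ and both are positive for $\tau>\tau^*(\kappa)$.

\begin{theorem}\label{main}
Let $\tau>0$ and $K/n\to\kappa\in[0,\infty)$.
\begin{enumerate}
\item For all $\Lambda,\epsilon>0$, some estimator has accuracy at least $q^-(\tau,\kappa)-\epsilon$ with probability tending to $1$, uniformly over $\mathcal M_n(\tau,K,\Lambda)$.
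\item If $\tau>2\kappa$, the same holds for a blind estimator, with $q^-(\tau-2\kappa,\kappa)$ in place of $q^-(\tau,\kappa)$.
\item If $\kappa>0$, then $\lim_{\Lambda\to\infty}\limsup_n\mathsf A_n(\tau,K,\Lambda)\le q^+(\tau,\kappa)$. If moreover $\tau<\tau^*(\kappa)$, then $\mathsf A_n(\tau,K,\Lambda)\to0$ for every large enough fixed $\Lambda$.
\item If $\kappa>0$ and $2\kappa\log\cosh\frac{\tau}{2\kappa}<1$, then $\mathsf A_n(\tau,K,\Lambda)\to0$ for every $\Lambda>\tau$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{location}
One has $\tau^*(0)=1$ and $\tau^*(\kappa)>1$ for $\kappa>0$. If $\tau>\tau^*(\kappa)$ then $q^-(\tau,\kappa)\ge2\sqrt\kappa/\tau$. Furthermore,
$$
\tau^*(\kappa)-1\sim\Big(2\kappa\log\frac1\kappa\Big)^{1/3}\quad(\kappa\to0),\qquad
\tau^*(\kappa)\sim4\Big(\kappa\min_{0<q\le1}\frac{J(q)}{q^4}\Big)^{1/2}\quad(\kappa\to\infty).
$$
\end{theorem}

Claims 1 and 3 identify $\tau^*(\kappa)$ as the threshold, and give the minimax accuracy whenever $q^-=q^+$. By Theorem~\ref{location}, the accuracy jumps at the threshold when $\kappa>0$. For blind estimators the threshold lies between $\tau^*(\kappa)$ and $\tau^*(\kappa)+2\kappa$, so it has the same expansion at small $\kappa$. In particular, $\tau>1$ suffices for a blind observer when $K=o(n)$. The inequality in Claim 4 holds for some $\tau>1$, so the requirement $K=o(n)$ cannot be relaxed under any degree bound $\Lambda>1$.

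When the accuracy promised in Claim 1 or 2 is positive, our estimators have entries in $[-2,2]$ and $\|y\|^2$ of order $n$. Giving node $u$ the type $+1$ with probability $(2+y_u)/4$ then yields a partition with positive overlap.

\section{Symmetry of belief propagation on labelled trees}\label{sec:tree}

A centred law $\rho$ on $[-1,1]$ describes an observation of a uniform sign $\sigma_o$. The observation $y$ has conditional law $(1+\sigma_oy)\rho(dy)$, so that $\EE[\sigma_o|y]=y$. We write $\rho\preceq\rho'$ for the convex order. By Blackwell's theorem it means that the first observation can be simulated from the second. We call $\rho$ symmetric if it is invariant under $y\mapsto-y$.

Fix $h>0$ and a finite measure $\eta$ with compact support in $(-1,1)$. For any law $\rho$ on $[-1,1]$, let $T_\eta\rho$ be the law of
\begin{equation}\label{BP}
\tanh\Big(h\sigma_o+\sqrt hZ+\sum_i\artanh(\vartheta_iy_i)\Big),
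\end{equation}
where, given $\sigma_o$, the points $(\vartheta_i,y_i)$ form a Poisson process of intensity $(1+\sigma_o\vartheta y)\eta(d\vartheta)\rho(dy)$, independent of $Z$. This law is weakly continuous in $(\eta,\rho)$, as long as the support of $\eta$ stays in a fixed compact subset of $(-1,1)$. For centred $\rho$, (\ref{BP}) is the belief at the root of the labelled Poisson tree of~\cite{HLM}, when the children are observed through $\rho$ and the root is observed in Gaussian noise.

The following is a version of the theorem of Yu and Polyanskiy~\cite{YP}. We give their argument, which is short in the presence of the Gaussian observation.

\begin{lemma}\label{tree}
Every centred fixed point of $T_\eta$ is symmetric.
\end{lemma}

\begin{proof}
Let $\rho*\rho'$ describe a pair of conditionally independent observations; this operation is bilinear and monotone. Let $D_c\rho$ be the law of $cy$ for $y\sim\rho$, and let $\omega$ describe the Gaussian observation. On centred laws, $T_\eta\rho=\omega*S\rho$, where $S\rho$ is the average of $D_{\vartheta_1}\rho*\cdots*D_{\vartheta_d}\rho$ over a Poisson process $(\vartheta_i)$ of intensity $\eta$. So $T_\eta$ is monotone and preserves symmetry. Let $\iota$ be the uniform law on $\{\pm1\}$. The iterates from $\delta_0$ and from $\iota$ converge monotonically to symmetric fixed points $\rho^-\preceq\rho^+$, and every centred fixed point lies between them. We show that $\rho^+\preceq\rho^-$.

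The stringy tree lemma of~\cite{EKPS}, in the form of \cite[Theorem 8]{YP}, states that for symmetric laws and $c\in[0,1]$,
$$
D_c(\rho_1*\cdots*\rho_d)\preceq D_c\rho_1*\cdots*D_c\rho_d .
$$
Let $c\in[0,1]$ be maximal such that $D_c\rho^+\preceq\rho^-$. Suppose $c<1$ and pick $c'\in(c,1)$. Since $\omega$ has full support, $\int[(|y|-t)_+-(c|y|-t)_+]\,\omega(dy)$ is at least some $p\in(0,1)$ for all $t\in[0,c']$. The functions $(|y|-t)_+$ determine the convex order on symmetric laws, so $\omega\succeq pD_{c'}\iota+(1-p)D_c\omega$. Using the stringy tree lemma twice, then $\iota\succeq\rho^+$ and Jensen's inequality, we get
$$
\rho^-=\omega*S\rho^-\succeq\omega*D_cS\rho^+\succeq pD_{c'}\iota+(1-p)D_c\rho^+\succeq D_{pc'+(1-p)c}\,\rho^+ .
$$
This contradicts the maximality of $c$.
\end{proof}

\section{The information carried by one label}\label{sec:label}

In this section and the next, $\tau,\kappa>0$ are fixed and $s=\tau/(2\kappa)$. Note that
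\begin{equation}\label{Hint}
H(q)=\frac\kappa2\int_0^{q^2}\frac{s^2v}{1+sv}\,dv .
\end{equation}
In particular $H$ is convex and increasing.

A \emph{prior} is a finitely supported law $\pi$ for a pair $(m,\theta)\in(0,\infty)\times(-1,1)$, together with a convention that $m$ is either \emph{shown} or \emph{hidden}. Here $m$ is the mean number of edges carrying the label. The prior is \emph{admissible} if $\EE[m\theta^2]\ge s$ when $m$ is shown, and if $\EE[m\theta^2]\ge s+1$ when $m$ is hidden.

Given $(m,\theta)$, let $N$ be Poisson with mean $m$. Let $\mathcal N=(N,m)$ if $m$ is shown and $\mathcal N=N$ otherwise. For a law $\rho$ on $[-1,1]$ define
$$
L(z)=\EE\Big[\prod_{i\le N}(1+\theta z_i)\,\Big|\,\mathcal N\Big],\qquad \gamma(\rho)=\EE\big[L(z)\log L(z)\big].
$$
In the second expression the $z_i$ are i.i.d., independent of $\mathcal N$, and each is the product of two independent samples of $\rho$. As $|\log L|\le CN$, the functional $\gamma$ is bounded and weakly continuous. It will measure the information brought by a new label when the current beliefs have distribution $\rho$.

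\begin{lemma}\label{compare}
Let the prior be admissible. Let $\rho_0,\rho_1$ be symmetric, with second moments $q_0,q_1$, and assume that each even moment of $\rho_1$ is at least that of $\rho_0$. Then
$$
\kappa\gamma(\rho_1)-H(q_1)\ \ge\ \kappa\gamma(\rho_0)-H(q_0)\ \ge\ 0 .
$$
\end{lemma}

\begin{proof}
The second inequality is the first one applied to the pair $\delta_0,\rho_0$. For the first, let $\zeta_i$ be the law of the product of two samples of $\rho_i$. Put $\zeta_p=(1-p)\zeta_0+p\zeta_1$, and let $\gamma_p=\EE[L\log L]$ when the $z_i$ have law $\zeta_p$.

Let $\EE_p$ refer to the experiment in which, given $(m,\theta,N)$, the variables $z_1,\dots,z_{N-1}$ are i.i.d.\ with law $(1+\theta z)\zeta_p(dz)$. Let $\hat\theta$ be the posterior mean of $\theta$ given these variables and $\mathcal N$. Then $L=L'(1+\hat\theta z_N)$, where $L'$ is the likelihood ratio of $z_1,\dots,z_{N-1}$ given $\mathcal N$. Differentiate in $p$, using the symmetry of $L$ in its $N$ arguments. Constants and odd powers of $z_N$ integrate to zero against $\zeta_1-\zeta_0$, so the series of $(1+y)\log(1+y)$ gives
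\begin{equation}\label{deriv}
\frac{d\gamma_p}{dp}=\sum_{k\ge1}\frac{\EE_p[N\hat\theta^{2k}]}{2k(2k-1)}\int z^{2k}\,d(\zeta_1-\zeta_0).
\end{equation}
All terms are nonnegative, and we keep the first. Let $v=(1-p)q_0^2+pq_1^2$ be the second moment of $\zeta_p$. By (\ref{Hint}) it suffices to show that $\EE_p[N\hat\theta^2]\ge s^2v/(1+sv)$.

Put $\Sigma=z_1+\dots+z_{N-1}$, with $\Sigma=0$ if $N\le1$. Given $(m,\theta,N)$ with $N\ge1$, it has mean $(N-1)\theta v$ and second moment $(N-1)v+(N-1)(N-2)\theta^2v^2$. If $m$ is shown, put $s'=\EE[m\theta^2]$. The Cauchy--Schwarz inequality and the factorial moments of $N$ give
$$
\EE_p[N\hat\theta^2]\ge\frac{\EE_p[N\theta\Sigma/m]^2}{\EE_p[N\Sigma^2/m^2]}=\frac{(s'v)^2}{v+s'v^2}.
$$
If $m$ is hidden, put $s'=\EE[(N-1)_+\theta^2]\ge\EE[m\theta^2]-1$. Then
$$
\EE_p[N\hat\theta^2]\ge\frac{\EE_p[\theta\Sigma]^2}{\EE_p[\Sigma^2/N;\,N\ge1]}\ge\frac{(s'v)^2}{v+s'v^2}.
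$$
In both cases $s'\ge s$, and the bound increases with $s'$.
\end{proof}

The comparison is nearly an equality for many weak edges with a Gaussian meaning.

\begin{lemma}\label{tight}
For every $\epsilon>0$ there is a prior with $m$ constant and shown, and $\EE[m\theta^2]>s$, such that $\kappa\gamma(\rho)\le H(q)+\epsilon q^2$ for every symmetric $\rho$ with second moment $q$.
\end{lemma}

\begin{proof}
For a random variable $\xi$ let $\chi_\xi(v)=\EE\big[\EE[\xi\,|\,\sqrt v\xi+Z]^2\big]$. If $\xi$ is centred Gaussian with variance $s$, then $\chi_\xi(v)=s^2v/(1+sv)$. Approximate this variable in $L^2$ by finitely valued variables with second moment larger than $s$. The posterior means converge by Bayes' formula and their squares are uniformly integrable, so the functions $\chi_\xi$ converge pointwise. They are monotone and the limit is continuous, so they converge uniformly on $[0,1]$. Fix a finitely valued $\xi$ with $\EE\xi^2>s$ and $\chi_\xi(v)\le s^2v/(1+sv)+\epsilon/\kappa$ on $[0,1]$.

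Take $\theta=\xi/\sqrt m$ with $m$ large. Formula (\ref{deriv}) with $\rho_0=\delta_0$ and $\rho_1=\rho$ gives
$$
\gamma(\rho)\le\big(1+O(1/m)\big)\frac{q^2}2\int_0^1\EE_p[N\hat\theta^2]\,dp .
$$
By size-biasing $N$, the integrand is the mean square of the posterior mean of $\xi$ given a Poisson$(m)$ number of samples $z_i$ of $(1+\theta z)\zeta_p(dz)$. With $v=pq^2$ and $X=\sum_iz_i/\sqrt m$, the log-likelihood of a value $\xi'$ is $\xi'X-\xi'^2v/2+o_{\PP}(1)$ as $m\to\infty$. Along any sequence of symmetric laws $\zeta_p$ for which $v$ converges, $X$ converges in law, given $\xi$, to $v\xi+\sqrt vZ$. Hence $\EE_p[N\hat\theta^2]-\chi_\xi(pq^2)\to0$, uniformly in $\rho$ and $p$. The claim follows from (\ref{Hint}).
\end{proof}

\section{Phase transition for random meanings}\label{sec:bayes}

We now consider a Bayesian version of the model, with a fixed prior $\pi$ and $K/n\to\kappa$. The types $\sigma_u$ are i.i.d.\ uniform signs and the pairs $(m_\ell,\theta_\ell)$ are i.i.d.\ with law $\pi$. The edges labelled $\ell$ form a Poisson process on $\{1,\dots,n\}^2$ of intensity
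\begin{equation}\label{poisson}
m_\ell(1+\theta_\ell\sigma_u\sigma_v)/n^2 .
\end{equation}
Let $G_\ell$ consist of these edges, together with $m_\ell$ if it is shown. We also observe $Y_h=h\sigma+W_h$, where $W$ is an independent Brownian motion in $\RR^n$. Observing the whole path up to time $h$ would give the same posterior.

Write $\la\cdot\ra$ for the posterior expectation given $G_1,\dots,G_j,Y_h$. Let $x=\la\sigma\ra$, let $\rho_{j,h}$ be the empirical law of its entries, and let $q_j(h)=\EE\|x\|^2/n$. Let $nF_j(h)$ be the relative entropy of these observations with respect to the law $\PP_0$ in which all $\theta_\ell$ are replaced by $0$ and $Y_h=W_h$. Finally put
$$
f_\epsilon(h)=\max_{q\in[0,1]}\Big(\Phi(q)+\epsilon q^2+\frac{hq}2\Big).
$$

\begin{theorem}\label{bayes}
For an admissible prior and every $h>0$,
$$
\liminf_nq_K(h)\ge q^+(\tau,\kappa),\qquad \liminf_nF_K(0)\ge f_0(0).
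$$
For the prior of Lemma~\ref{tight} one also has $\limsup_nF_K(h)\le f_\epsilon(h)$.
\end{theorem}

A lower bound on $F_K$ would not be enough for the first assertion, which concerns its derivative. We shall use the monotonicity in Lemma~\ref{compare} to compare two interpolation paths. This requires some preparation. Constants $C$ below depend only on the prior, on $\kappa$ and on an upper bound for $h$.

The quantity $q_j(h)$ is nondecreasing in $j$ and $h$. We use the standard identities for the Gaussian channel (see~\cite{GSV} for the second):
\begin{equation}\label{immse}
F_0=\psi,\qquad F_j'=\frac{q_j}2,\qquad q_j'=\frac1n\EE\sum_{u,v}\big(\la\sigma_u\sigma_v\ra-x_ux_v\big)^2 .
\end{equation}
Setting $V=n^{-2}\sum_{u,v}|\la\sigma_u\sigma_v\ra-x_ux_v|$, we deduce
\begin{equation}\label{V}
\int_0^\infty\EE V^2\,dh\le\frac1n .
\end{equation}
This remains true if only part of $G_1,\dots,G_j$ is observed.

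Let $w$ be a random variable with $|w|\le1$. For any choice of signs, $n^{-1}\sum_u\pm\sigma_u$ has posterior variance at most $V$, and so $n^{-1}\sum_u|\la w\sigma_u\ra-\la w\ra x_u|\le\sqrt V$. By induction,
\begin{equation}\label{factor}
\frac1{n^k}\sum_{u_1,\dots,u_k}\big|\la w\,\sigma_{u_1}\cdots\sigma_{u_k}\ra-\la w\ra x_{u_1}\cdots x_{u_k}\big|\le k\sqrt V .
\end{equation}

Let $\bar\sigma=n^{-1}\sum_u\sigma_u$, so that $\EE\bar\sigma^2=1/n$. If label $\ell$ has the edges $(u_i,v_i)_{i\le N}$, the likelihood ratio of $G_\ell$ given $\sigma$, with respect to $\PP_0$, is
$$
L_\ell(\sigma)=\EE\Big[e^{-m\theta\bar\sigma^2}\prod_{i\le N}(1+\theta\sigma_{u_i}\sigma_{v_i})\,\Big|\,\mathcal N\Big],
$$
the expectation being over $(m,\theta)$ as in Section~\ref{sec:label}. Thus $|\log L_\ell|\le C(N+1)$, and adding an edge changes $\log L_\ell$ by at most $C$.

\begin{lemma}\label{conc}
Let $\sigma^1$ be a sample from the posterior and $Q=\sigma\cdot\sigma^1/n$. For every $R$, $\int_0^R\Var Q\,dh\to0$ uniformly in $j\le K$.
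\end{lemma}

Both $\|x\|^2/n$ and $x\cdot\sigma/n$ are conditional expectations of $Q$. They therefore equal $q_j(h)+o_{\PP}(1)$ whenever $\Var Q\to0$.

\begin{proof}
Write $h=r^2$ and $Y_h=r^2\sigma+rz$ with $z$ a standard Gaussian vector. Define
$$
\Psi(r)=\frac1n\log\sum_{\sigma^1}e^{rz\cdot\sigma^1+r^2(\sigma\cdot\sigma^1+n)}\prod_{\ell\le j}L_\ell(\sigma^1),\qquad U=\frac{z\cdot\sigma^1}n+2r(Q+1).
$$
Given everything except $\sigma^1$, the variable $U$ has mean $\Psi'$ and variance at most $\Psi''/n$. In particular $\Psi$ is convex.

Let $\sigma^2$ be a second posterior sample. Then $Q'=\sigma^1\cdot\sigma^2/n$ has the same law as $Q$. Gaussian integration by parts gives $\EE[w\,z\cdot\sigma^1]/n=r\EE[w(1-Q')]$ for $w=1$ and for $w=Q$. Hence $\EE\Psi'=r(3+q_j(r^2))$, and
$$
\Cov(Q,U)=2r\Var Q-r\Cov(Q,Q')\ge r\Var Q .
$$
Since $dh=2r\,dr$ and $|Q|\le1$, it suffices to show that $\int_0^{\sqrt R}\EE|U-\EE U|\,dr\to0$. The bound on the conditional variance gives $\int_0^{\sqrt R}\EE(U-\Psi')^2dr\le4\sqrt R/n$, so it remains to treat $\Psi'-\EE\Psi'$.

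Given $\sigma$, the Efron--Stein inequality over labels and the Poincar\'e inequality in $z$ bound the variance of $\Psi(r)$ by $C/n$. Flipping one type changes $O(1)$ edges in expectation, under the natural coupling, and so changes $\EE[\Psi(r)|\sigma]$ by at most $C/n$. Therefore $\Var\Psi(r)\le C/n$ for bounded $r$. By convexity, for $0<\delta<1$,
$$
\EE|\Psi'(r)-\EE\Psi'(r)|\le\frac C{\delta\sqrt n}+\EE\Psi'(r+\delta)-\EE\Psi'(r-\delta).
$$
With $\delta=n^{-1/4}$, the integral of the right-hand side is $O(n^{-1/4})$.
\end{proof}

Let $\Gamma_j(h)=n(F_{j+1}(h)-F_j(h))$. By the chain rule, this is the expectation of $\la L_{j+1}\ra\log\la L_{j+1}\ra$ when $G_{j+1}$ is drawn independently from $\PP_0$. Hence $0\le\Gamma_j\le C$.

\begin{lemma}\label{cavity}
Fix $t\in(0,1)$ and let $j=\lfloor tK\rfloor$. Every sequence of values of $n$ has a subsequence along which, for almost every $h>0$:
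\begin{enumerate}
\item[(a)] $\EE V\to0$ and $\Var Q\to0$;
\item[(b)] $\Gamma_j(h)-\EE\gamma(\rho_{j,h})\to0$;
\item[(c)] every limit point in law of $\rho_{j,h}$ is almost surely symmetric.
\end{enumerate}
\end{lemma}

\begin{proof}
Single out a node $o$. Let $\mathcal C$ be the observations deprived of $Y_{h,o}$ and of the edges joining $o$ to other nodes. Let $\mathcal C'$ be $\mathcal C$ deprived of what remains of $G_j$. Given $\mathcal C$, the type $\sigma_o$ is uniform and independent of the other hidden variables. By (\ref{V}) and Lemma~\ref{conc}, along a subsequence and for almost every $h$, (a) holds and $\EE V\to0$ also for the posteriors given $\mathcal C$ and given $\mathcal C'$. Fix such an $h$.

Under $\PP_0$, the endpoints of the edges of $G_{j+1}$ are independent and uniform given $\mathcal N$. Expanding the product in $L_{j+1}$, and using (\ref{factor}) and $\bar\sigma=o_{\PP}(1)$, we find
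$$
\la L_{j+1}\ra=L(x_{u_1}x_{v_1},\dots,x_{u_N}x_{v_N})+o_{\PP}(1).
$$
Both likelihood ratios lie between $e^{-C(N+1)}$ and $e^{C(N+1)}$, so (b) follows by dominated convergence.

For (c), we first show that labels decorrelate given $\mathcal C$. Pass from $\mathcal C'$ to $\mathcal C$ by Bayes' formula. The number $N$ of restored edges is tight, and given $N$ their endpoints have density at most $C^N$ with respect to uniform ones. Let $w$ be a function of $(m_1,\theta_1)$. By (\ref{factor}), for each value $\theta$ of $\theta_j$,
$$
\EE\Big[w\prod_i(1+\theta\sigma_{u_i}\sigma_{v_i})\,\Big|\,\mathcal C'\Big]
=\EE[w|\mathcal C']\prod_i\big(1+\theta\,\EE[\sigma_{u_i}|\mathcal C']\,\EE[\sigma_{v_i}|\mathcal C']\big)+o_{\PP}(1),
$$
where the endpoints are held fixed in the conditional expectations. The total intensity of the restored edges is $m_j+o_{\PP}(1)$, and the denominator in Bayes' formula is at least $e^{-C(N+1)}$. So the covariance given $\mathcal C$ of $w$ with any function of $(m_j,\theta_j)$ is $o_{\PP}(1)$. By exchangeability this holds for any two labels. Given $\mathcal C$, the proof of (\ref{factor}) therefore also allows us to factor out functions of the parameters of uniformly chosen labels.

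We now restore node $o$. Put
$$
\vartheta_\ell=\frac{\la m_\ell\theta_\ell\ra}{\la m_\ell\ra},\qquad \eta=\frac2n\sum_{\ell\le j}\la m_\ell\ra\,\delta_{\vartheta_\ell},\qquad\rho=\rho_{j,h},
$$
and mark with a superscript $c$ the same quantities computed given $\mathcal C$. The edges at $o$ form a Poisson process of pairs $(\ell,v)$ with intensity $2m_\ell(1+\sigma_o\theta_\ell\sigma_v)/n^2$. Its total mass is $2j\EE[m]/n+o_{\PP}(1)$. For each value of $\sigma_o$ and any bounded function $w$ of the other hidden variables, factorization gives
$$
\Big\la w\prod_im_{\ell_i}(1+\sigma_o\theta_{\ell_i}\sigma_{v_i})\Big\ra^c
=\la w\ra^c\prod_i\la m_{\ell_i}\ra^c\,(1+\sigma_o\vartheta^c_{\ell_i}x^c_{v_i})+o_{\PP}(1).
$$
This holds for any fixed number of uniform pairs $(\ell_i,v_i)$, and hence, by the density bound, for the actual edges.

There are two consequences. First, Bayes' formula gives $\la w\ra=\la w\ra^c+o_{\PP}(1)$. Taking $w=\sigma_v$, $m_\ell$ and $m_\ell\theta_\ell$, and using exchangeability, we see that the weak distance between $(\eta,\rho)$ and $(\eta^c,\rho^c)$ is $o_{\PP}(1)$. Second, take $w=1$. Given $\mathcal C$ and $\sigma_o$, the edges at $o$ are within $o_{\PP}(1)$ in total variation of a Poisson process of intensity $2\la m_\ell\ra^c(1+\sigma_o\vartheta^c_\ell x^c_v)/n^2$, and
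$$
x_o=\tanh\Big(Y_{h,o}+\sum_i\artanh(\vartheta^c_{\ell_i}x^c_{v_i})\Big)+o_{\PP}(1).
$$
The pair $(\eta,\rho)$ ranges over a compact set. For continuous functions $\Xi$ and $\phi$, exchangeability of the nodes and these two facts yield
$$
\EE\Big[\Xi(\eta,\rho)\int\phi\,d\rho\Big]=\EE\big[\Xi(\eta,\rho)\phi(x_o)\big]=\EE\Big[\Xi(\eta,\rho)\int\phi\,dT_\eta\rho\Big]+o(1).
$$
Every limit point in law of $(\eta,\rho)$ thus satisfies $\rho=T_\eta\rho$ almost surely. The limit $\rho$ is centred because $\EE\bar\sigma^2\to0$. Lemma~\ref{tree} gives (c).
\end{proof}

Define $F(t,h)$ on $[0,1]\times[0,\infty)$ by $F(j/K,h)=F_j(h)$ and linear interpolation in $t$. Put
$$
q(t,h)=2\partial_hF(t,h),\qquad e(t,h)=\partial_tF(t,h)-H(q(t,h)).
$$
The next lemma says that the excess $e$ is asymptotically nonnegative and nondecreasing in $h$.

\begin{lemma}\label{excess}
For an admissible prior and every $R$,
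$$
\int_0^1\!\!\int_0^R(-e)_+\,dh\,dt\to0,\qquad
\int_0^1\!\!\iint_{0<h<h'<R}\big(e(t,h)-e(t,h')\big)_+\,dh\,dh'\,dt\to0 .
$$
For the prior of Lemma~\ref{tight}, also $\int_0^1\int_0^R(e-\epsilon q^2)_+\,dh\,dt\to0$.
\end{lemma}

\begin{proof}
The integrands are bounded. So we may fix an irrational $t$, and show that they tend to $0$ almost everywhere along a subsequence of any given sequence. With $j=\lfloor tK\rfloor$ we have $\partial_tF=(K/n)\Gamma_j$. Moreover $0\le q(t,h)-q_j(h)\le q_{j+1}(h)-q_j(h)$, and the last difference has integral at most $2\Gamma_j(R)/n$ over $[0,R]$. Take the subsequence of Lemma~\ref{cavity}, refined so that for almost every $h$,
$$
e(t,h)=\kappa\EE\gamma(\rho_{j,h})-H(q_j(h))+o(1).
$$
Let $h<h'$ be two such values, with posterior means $x$ and $x'$. By convexity,
$$
\frac1n\sum_u(x_u')^{2k}\ge\frac1n\sum_ux_u^{2k}+\frac{2k}n\sum_ux_u^{2k-1}(x'_u-x_u).
$$
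The last term is a conditional expectation of $(2k/n)\sum_ux_u^{2k-1}(\sigma_u-x_u)$, whose second moment is at most $4k^2\EE V\to0$. Hence any limit point in law of $(\rho_{j,h},\rho_{j,h'})$ consists of two symmetric laws with ordered even moments. By (a), their second moments are deterministic and equal the limits of $q_j(h)$ and $q_j(h')$. Lemmas~\ref{compare} and~\ref{tight} give the three claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bayes}]
For a measurable function $p:[0,1]\to[0,1]$ put
$$
\mathcal A(h,p)=\psi\Big(h+2\int_0^1H'(p)\,dt\Big)+\int_0^1\big(H(p)-pH'(p)\big)\,dt .
$$
The duality between $\psi$ and $J$ gives
$$
\mathcal A(h,p)=\max_{q\in[0,1]}\Big(\frac{hq}2-J(q)+\int_0^1\big(H(p)+(q-p)H'(p)\big)dt\Big).
$$
Since $H$ is convex, we obtain for every $p$, and for the constant function $q^+=q^+(\tau,\kappa)$,
\begin{equation}\label{action}
\mathcal A(h,p)\le f_0(h)\le f_0(0)+\frac h2,\qquad \mathcal A(h,q^+)\ge f_0(0)+\frac{hq^+}2 .
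\end{equation}

Given $0\le h_0<h_1$, define two paths backwards from $t=1$ by
$$
\alpha'(t)=-2H'\big(q(t,\alpha(t))\big),\quad\alpha(1)=h_0,\qquad\qquad\beta(t)=h_1+2(1-t)H'(q^+).
$$
By (\ref{immse}), for fixed $n$ the function $q(t,h)$ is Lipschitz and nondecreasing in $h$. So $\alpha$ is well defined, stays in $[h_0,h_0+2H'(1)]$, and the map $h_0\mapsto\alpha(t)$ does not decrease distances. Consequently, if $h_0$ and $h_1$ are independent and uniform on intervals of length $\delta$, then $\alpha(t)$ and $\beta(t)$ are independent with densities at most $1/\delta$. This lets us apply Lemma~\ref{excess} along the paths, on average over their endpoints.

Write $q_\alpha(t)=q(t,\alpha(t))$. By the definition of $e$ and the convexity of $H$,
\begin{align}
\frac d{dt}F(t,\alpha(t))&=e(t,\alpha(t))+H(q_\alpha)-q_\alpha H'(q_\alpha),\label{alpha}\\
\frac d{dt}F(t,\beta(t))&\ge e(t,\beta(t))+H(q^+)-q^+H'(q^+).\label{beta}
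\end{align}
Integrating (\ref{beta}) gives $F(1,h_1)\ge\mathcal A(h_1,q^+)+\int_0^1e(t,\beta(t))dt$. Averaging over $h_1\in[0,\delta]$ and letting $\delta\to0$ after $n\to\infty$, we get $\liminf F_K(0)\ge f_0(0)$.

Integrating (\ref{alpha}) gives $F(1,h_0)\le f_0(h_0)+\int_0^1e(t,\alpha(t))dt$. This only uses that $H$ is smooth, convex and increasing. We may thus replace $H$ by $H+\epsilon q^2$, which replaces $f_0$ by $f_\epsilon$ and $e$ by $e-\epsilon q^2$. Averaging over $h_0\in[h,h+\delta]$ proves the upper bound for the prior of Lemma~\ref{tight}.

To bound $q_K(h)$ we use both paths. Let $t_0$ be the last time at which they meet, or $t_0=0$ if they never do. Then $\alpha<\beta$ on $(t_0,1]$. Let $p=q^+$ before $t_0$ and $p=q_\alpha$ after $t_0$. Subtracting (\ref{alpha}) from (\ref{beta}) and integrating over $[t_0,1]$ yields
$$
F(1,h_1)-F(1,h_0)\ge\mathcal A(h_1,q^+)-\mathcal A(h_0,p)+\int_{t_0}^1\big(e(t,\beta(t))-e(t,\alpha(t))\big)\,dt .
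$$
Indeed, if the paths do not meet, the boundary terms at $t=0$ are the two $\psi$ terms. If they meet, the boundary terms at $t_0$ cancel; in the difference of the $\mathcal A$'s, so do the $\psi$ terms and the integrals over $[0,t_0]$.

Average over $h_0\in[0,\delta]$ and $h_1\in[h-\delta,h]$, where $2\delta<h$. By Lemma~\ref{excess} the last integral contributes at least $-o(1)$. Since $F$ is nondecreasing in $h$, (\ref{action}) gives
$$
F_K(h)-F_K(0)\ge\frac{(h-\delta)q^+}2-\frac\delta2-o(1).
$$
The left-hand side is at most $hq_K(h)/2$, and $\delta$ is arbitrary.
\end{proof}

\section{Phase transition for arbitrary meanings}\label{sec:minimax}

We turn to Theorem~\ref{main}. For the positive claims, we show that a short message from an oracle converts any instance into an instance of the Bayesian model. The estimator tries all messages, and chooses among the results with held-out edges. Here ``with high probability'' is meant uniformly over $\mathcal M_n(\tau,K,\Lambda)$.

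\begin{proof}[Proof of Claims 1 and 2]
Let $q_0$ be $q^-(\tau,\kappa)$ for Claim 1 and $q^-(\tau-2\kappa,\kappa)$ for Claim 2. We may assume $q_0>\epsilon$.

Replace $a$ and $b$ by $a/(1-a/n)$ and $b/(1-b/n)$, and consider the corresponding Poisson multigraph (\ref{poisson}), with $\sigma$ balanced and the parameters deterministic. It has no loop or multiple edge with probability bounded below, and conditionally on this it is our graph with randomly oriented edges. It thus suffices to succeed with high probability on the multigraph. There $m_\ell=(1+O(1/n))n\lambda_\ell/2$, so that $\sum m_\ell\le\Lambda n$ and $\sum m_\ell\theta_\ell^2\ge\tau n/2-O(1)$.

For constants $p,M$ put $\kappa'=\kappa+\Lambda/M$. Put $\tau'=(1-2p)\tau$ for Claim 1 and $\tau'=(1-2p)\tau-2\kappa'$ for Claim 2. The function $\Phi$ is jointly continuous in $(\tau,\kappa,q)$. We can therefore fix $p>0$ such that $\tau'>0$ and $q^-(\tau',\kappa')\ge q_0-\epsilon/4$ for all large $M$. Hold out each edge with probability $p$. Given $\sigma$, the held-out edges are independent of the others.

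\smallskip
\emph{Selection.} Consider a list of vectors $y\in[-2,2]^n$ with $\sum_uy_u=0$ and $\|y\|^2\ge q_0n/2$, built without the held-out edges. Let $N_\ell$ be the number of held-out edges labelled $\ell$, and group them at random into $\lfloor N_\ell/2\rfloor$ disjoint pairs. Let $S(y)$ be the sum of $y_uy_vy_{u'}y_{v'}$ over all these pairs of edges $(u,v),(u',v')$. Given $\sigma$, the list and the $N_\ell$, the terms are independent and bounded, and
$$
\EE\,\frac{n^2S(y)}{\|y\|^4}=A\,\acc(y)^2,\qquad A=\sum_\ell\lfloor N_\ell/2\rfloor\theta_\ell^2 .
$$
The factor $A$ is unknown, but it is the same for all $y$. Labels with $m_\ell\le\tau/(4\kappa+4)$ contribute at most $\tau n/4$ to $\sum m_\ell\theta_\ell^2$. For the others, $\EE\lfloor N_\ell/2\rfloor$ is at least a constant times $m_\ell$. As $\Var A=O(n)$, with high probability $A$ is at least a constant times $n$, and there are at most $\Lambda n$ pairs.

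Hoeffding's inequality and a union bound now provide $\delta_0>0$, depending only on $\tau,\kappa,\Lambda,\epsilon,p$, with the following property. If the list has at most $2^{\delta_0n}$ elements, then with high probability the maximizer of $S(y)/\|y\|^4$ has accuracy within $\epsilon/4$ of the best in the list.

\smallskip
\emph{Conversion.} The oracle knows $\sigma$, the parameters, the edges that are not held out, and the random bits of the estimator. Let $\delta>0$ be small. The message has four parts.

First, the oracle sends the numbers $k_\ell=\max(1,\lceil n\lambda_\ell/M\rceil)$. The estimator splits label $\ell$ into $k_\ell$ labels, assigning its edges uniformly at random. It adds empty labels to reach the total $K'=K+\lceil\Lambda n/M\rceil$, and permutes the labels uniformly. Each label now has mean at most $M$. As $\sum(k_\ell-1)\le\Lambda n/M$, we can fix $M$ so large that this part takes fewer than $\delta_0n/3$ bits.

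Second, round each mean to a positive multiple of $\delta$, and each meaning to a multiple of $\delta$ in $(-1,1)$, with errors at most $2\delta$. For Claim 1 the rounded means are computed from the frequencies, so the estimator knows them. The oracle names a law $\pi$, from a fixed finite set, within total variation $\delta$ of the empirical law of the rounded pairs. We let $m$ be shown for Claim 1 and hidden for Claim 2. With $C=C(\kappa,\Lambda)$,
$$
2\kappa'\,\EE_\pi[m\theta^2]\ge(1-p)\tau-CM\delta-o(1).
$$
So for small $\delta$ the prior is admissible for $(\tau',\kappa')$.

Third, the oracle couples the data with an instance of the Bayesian model with prior $\pi$ and $K'$ labels. An i.i.d.\ sequence is a uniformly random arrangement of its own values. The oracle can therefore obtain i.i.d.\ types $\sigma'$ by changing $O_{\PP}(\sqrt n)$ entries of $\sigma$. It resamples the edges at those nodes and sends them in $o(n)$ bits. For the same reason it can draw i.i.d.\ pairs $(m'_\ell,\theta'_\ell)$ from $\pi$ that, with high probability, agree with the rounded pairs at all but $2\delta K'$ labels. For Claim 1 it sends these exceptional labels and their values $m_\ell'$. It then passes to the new Poisson intensities by thinning and superposition. With high probability this deletes and adds at most $CM\delta n$ edges.

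The deleted edges are sent as a subset of the existing ones, and the labels of the added edges as a multiset. Given the product $\sigma'_u\sigma'_v$, an added edge is uniform among pairs with that product. So the estimator generates a sequence of independent uniform pairs, and for each added edge the oracle uses the next pair with the required product. This costs one bit per pair examined, hence at most $3CM\delta n$ bits with high probability.

Fourth, by Lemma~\ref{conc} choose $h=h(n,\pi)\in[\delta,2\delta]$ such that $\Var Q\to0$ for $j=K'$. The laws of $Y_{h,u}$ given $\sigma'_u=\pm1$ are at total variation distance at most $\sqrt h$. The estimator selects each node with probability equal to this distance, and the oracle sends the selected types. From these the estimator simulates $Y_h$ exactly.

For fixed $M$, the number of bits per node in the last three parts tends to $0$ with $\delta$. Fix $\delta$ so that, with high probability, the whole message has at most $2\delta_0n/3$ bits.

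\smallskip
\emph{Conclusion.} For every well-formed message of at most this length, the estimator computes the posterior mean $x$ in the Bayesian model and subtracts its average. It puts the result $y$ on the list if $\|y\|^2\ge q_0n/2$. For the oracle's message, the average of $x$ is $o_{\PP}(1)$, and both $\|x\|^2/n$ and $x\cdot\sigma/n$ equal $q_{K'}(h)+o_{\PP}(1)$. By Theorem~\ref{bayes},
$$
q_{K'}(h)\ge q_{K'}(\delta)\ge q_0-\epsilon/4-o(1).
$$
These estimates are uniform because only finitely many priors occur. With high probability the list thus contains a vector of accuracy at least $q_0-\epsilon/2$, and the selected vector has accuracy at least $q_0-\epsilon$. For Claim 2 the estimator has not used the frequencies.
\end{proof}

\begin{proof}[Proof of Claims 3 and 4]
Take a prior with $m$ constant and $2\kappa\EE[m\theta^2]>\tau$. Set $\lambda_\ell=2m/n$ for all $\ell$ and draw the meanings independently from the prior. For $\Lambda>2\kappa m$, the resulting model belongs to $\mathcal M_n(\tau,K,\Lambda)$ with probability tending to $1$. It thus suffices to bound the mean accuracy of a deterministic estimator $y$ in this random model. We normalize it so that $\|y\|^2=n$.

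Couple the types and the graph $(\sigma,G)$ with an instance $(\sigma',G')$ of the Bayesian model having the same meanings, so that they differ in $O(\sqrt n)$ types and edges in expectation. Let $c$ be $y\cdot\sigma'/n$ rounded to a multiple of $1/n$. The conditional entropy of $(G,c)$ given $G'$ is $o(n)$. With $Y_h=h\sigma'+W_h$ we get
\begin{align*}
\frac{nh}2-n\big(F_K(h)-F_K(0)\big)=I(\sigma';Y_h\,|\,G')
&\le I(\sigma';Y_h\,|\,G',G,c)+o(n)\\
&\le\frac h2\,\EE\|\sigma'-cy\|^2+o(n).
\end{align*}
The last step compares the conditional law of $Y_h$ with that of $hcy+W_h$. Since $\EE\|\sigma'-cy\|^2=n(1-\EE\acc(y))+o(n)$, for every $h>0$ we obtain
\begin{equation}\label{upper}
\mathsf A_n(\tau,K,\Lambda)\le\frac2h\big(F_K(h)-F_K(0)\big)+o(1).
\end{equation}

For Claim 3 use the prior of Lemma~\ref{tight}. By Theorem~\ref{bayes}, $\limsup\mathsf A_n\le2(f_\epsilon(h)-f_0(0))/h$. As $\epsilon\to0$ and then $h\to0$, this bound tends to $q^+(\tau,\kappa)$. Suppose now that $\tau<\tau^*(\kappa)$. The function $H$ is convex in $\tau$ and vanishes at $\tau=0$, so $H\le(\tau/\tau^*)J$. By (\ref{J}), $\Phi(q)\le-2\epsilon q^2$ with $\epsilon=(1-\tau/\tau^*)/8$. For this fixed $\epsilon$ we have $f_0(0)=0$ and $f_\epsilon(h)\le h^2/(16\epsilon)$. Letting $h\to0$ gives $\mathsf A_n\to0$.

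For Claim 4 take $\theta$ uniform on $\{\pm\theta_0\}$. Choose $m$ and $\theta_0<1$ such that $\tau<2\kappa m\theta_0^2<2\kappa m<\Lambda$ and $2\kappa\log\cosh(m\theta_0^2)<c_1$ for some $c_1<1$. Let $X$ be the average of $n$ independent uniform signs. Relative entropy is at most the logarithm of the second moment of the likelihood ratio, so for large $n$,
$$
nF_K(h)\le\log\EE\big[\cosh(m\theta_0^2X^2)^Ke^{nhX}\big]\le\log\EE\,e^{nc_1X^2/2+nhX}\le\frac{nh^2}{1-c_1}+O(1).
$$
We used the convexity of $\log\cosh$, then $hX\le(1-c_1)X^2/4+h^2/(1-c_1)$ and $\EE e^{ncX^2/2}\le(1-c)^{-1/2}$ for $0<c<1$. As $F_K(0)\ge0$, letting $h\to0$ in (\ref{upper}) gives $\mathsf A_n\to0$.
\end{proof}

\section{Location of the threshold}\label{sec:location}

\begin{proof}[Proof of Theorem~\ref{location}]
The value $\tau^*(0)=1$ follows from (\ref{J}). Let $\kappa>0$ and write $y=\tau q^2/(2\kappa)$, so that
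$$
H(q)=\frac{\tau q^2}4\Big(1-\frac{\log(1+y)}y\Big)\le\frac{\tau^2q^4}{16\kappa}.
$$
If $\Phi(q)>0$, then (\ref{J}) forces
\begin{equation}\label{necessary}
q>\frac{2\sqrt\kappa}\tau\qquad\text{and}\qquad\frac1{1+y}\le\frac{\log(1+y)}y<\frac{\tau-1}\tau .
\end{equation}
The first inequality is the bound on $q^-$. Since $y\le\tau/(2\kappa)$, the second shows that $\tau^*(\kappa)>1$.

Let $\kappa\to0$ and $\tau=1+\epsilon$, where $\epsilon^3=2c\kappa\log(1/\kappa)$ for a constant $c>0$. We have
$$
\Phi(q)=\Big(\frac{\tau q^2}4-J(q)\Big)-\frac\kappa2\log(1+y).
$$
By (\ref{J}), both the maximum of the first term and its value at $q=\epsilon$ are equivalent to $\epsilon^3/12=c(\kappa/6)\log(1/\kappa)$. At $q=\epsilon$ we have $\log(1+y)\sim\frac13\log(1/\kappa)$, so $\Phi(\epsilon)>0$ for small $\kappa$ if $c>1$. Conversely, at any $q$ with $\Phi(q)>0$, (\ref{necessary}) gives $\log(1+y)>\log(1/\epsilon)\sim\frac13\log(1/\kappa)$. If $c<1$, there is no such $q$ for small $\kappa$.

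Finally let $\kappa\to\infty$ and $\tau=c\sqrt\kappa$. Then $H(q)=(1+o(1))c^2q^4/16$ uniformly in $q$, which gives the last equivalent.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Condition (\ref{cond}) remains the right one for an observer who does not know the meanings exactly when there are $o(n)$ labels. With $\kappa n$ labels, the logarithmic term in (\ref{Phi}) is the cost of learning them. It cancels the quadratic term of $H$, so that $q=0$ is a local maximum of $\Phi$ for every $\tau$. Unlike the threshold found in~\cite{HLM}, the new one therefore does not mark an instability of the uninformative state.

Three questions remain. We have determined the threshold for blind estimators only to within $2\kappa$. Our exact formula concerns the worst case over bounded degrees, and we have not determined the threshold for a given small degree. Lastly, our estimators take exponential time. The low-degree bound of~\cite{LZZ} suggests that polynomial time is out of reach once $K$ exceeds a suitable power of $\log n$, far below the linear scale at which the statistical threshold moves.

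\end{document}
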